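# Exact low-rank matrix recovery via a nonconvex relaxation with no spurious stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave surrogates of the rank appear to need fewer measurements than the nuclear norm, but algorithms for them are only guaranteed to find stationary points. We study a surrogate whose scale parameter is minimized together with the matrix. For an $n\times n$ matrix of low rank $r$ and $d\ge 3nr$ Gaussian measurements, we prove that with high probability the unknown matrix is the only stationary point on the whole feasible set. Nuclear norm minimization needs about $6nr$ measurements. Consequently, with half that number, the DC algorithm converges to the unknown matrix from every feasible starting point. The proof uses a Kac–Rice bound to compare stationary points with rare events in Gaussian matrix denoising.

## 1 Introduction

Let $X_0\in\mathbb R^{n\times n}$ have small rank $r$, and let $b=\mathcal A(X_0)$ for a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^d$. The natural way to identify $X_0$ is affine matrix rank minimization:
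$$(\mathrm{AMRM})\qquad \min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b. \tag{1}$$
Being NP-hard in general, it is usually replaced by the convex problem [2]
$$(\mathrm{NAMRM})\qquad \min_X\ \|X\|_*\quad\text{s.t.}\quad \mathcal A(X)=b. \tag{2}$$
For Gaussian $\mathcal A$ and $r=o(n)$, the cost of this replacement is known. Problem (AMRM) recovers $X_0$ once $d>r(2n-r)$ [3], whereas (NAMRM) has its phase transition at $d=(6+o(1))nr$ [4, 5].

Concave surrogates are meant to narrow this gap. Cui, Peng and Li [1] proposed
$$(\mathrm{TrAMRM})\qquad \min_X\ \sum_i\rho_a(\sigma_i(X))\quad\text{s.t.}\quad \mathcal A(X)=b, \tag{3}$$
where $\rho_a(x)=ax/(ax+1)$ is the fraction function. Their theory concerns global minimizers, for $a$ in a range that is hard to evaluate. Their computations use the DC (difference of convex functions) algorithm, which may stop at any stationary point. This leaves two questions. How should $a$ be chosen? Can the stationary points of a nonconvex relaxation be trusted when the nuclear norm fails?

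To our knowledge, earlier results do not answer the second question. Guarantees for the stationary points of weakly convex penalties [6], and for the second-order critical points of factored objectives [7, 8], assume restricted strong convexity or restricted isometry. They do not reach Gaussian sample sizes below $6nr$. The methods of [9, 10] succeed in experiments close to $2nr$, but this evidence concerns particular trajectories.

No fixed $a$ can beat the nuclear norm for every signal. Indeed, $\rho_a(x)\sim ax$ near zero, so if $X_0$ does not solve (2), its small multiples are not recovered by (3). We therefore treat $a$ as a variable. Put $k=3d/(8n)$ and
$$\Phi(X)=\inf_{a>0}\ \frac1a\exp\Big(\frac1k\sum_{i=1}^n\operatorname{arsinh}\big(a\sigma_i(X)\big)\Big). \tag{4}$$
This function is positively homogeneous and vanishes exactly when $\operatorname{rank}(X)<k$. When $\operatorname{rank}(X)>k$, the optimal $a$ solves the fraction-function equation $\sum_i\rho_{a^2}(\sigma_i^2)^{1/2}=k$. We consider the scale-free problem
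$$(\mathrm{SAMRM})\qquad \min_X\ \Phi(X)\quad\text{s.t.}\quad\mathcal A(X)=b. \tag{5}$$
It requires neither the rank nor the size of $X_0$. Our main result, Theorem 1, says that $X_0$ is its only stationary point when $d\ge3nr$, under a mild growth condition. In particular, there are no other local minima and no saddle points, at any distance from $X_0$.

The function (4) is related to the log-det heuristic [11], to reweighting with adaptive smoothing [12], and to Nikolov's relaxation of subdeterminants [13]. The link between recovery and denoising comes from [5, 10]. Kac–Rice methods for random landscapes are developed in, for example, [14, 15, 16].

Section 2 collects the tools. Section 3 proves the main theorem, and Section 4 applies it to the DC algorithm. Section 5 concludes.

## 2 Preliminaries

### 2.1 Some notions

Let $Z$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries, and let $\gamma$ be its density. We take $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le d}$, where the $A_i$ are independent copies of $Z$.

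The matrix $X_0\ne0$ is deterministic. It has rank $r$, singular vectors $u_i,v_i$, and condition number $\kappa=\sigma_1(X_0)/\sigma_r(X_0)$. Throughout,
$$n\to\infty,\qquad d\ge3nr,\qquad d\log(n\kappa)=o(n^2). \tag{6}$$
Set $\alpha=d/n$. Then $k=3\alpha/8$, $r\le\alpha/3$ and $k-r\ge\alpha/24$. The letters $c,C$ denote positive absolute constants, and estimates are asserted for large $n$. We write $\|\cdot\|$ for the operator norm and put
$$\lambda(\sigma)=(1+\sigma^2)^{-1/2},\qquad q(\sigma)=\sigma\lambda(\sigma),\qquad\text{so that } q^2+\lambda^2=1 .$$

Let $\mu$ be the semicircle law on $[-2,2]$, and let $\mu_+$ be the law of $|x|$ under $\mu$. The potential $U(\xi)=\int\log|\xi-x|\,d\mu(x)$ equals $\xi^2/4-1/2$ on $[0,2]$. For $\xi\ge2$ it satisfies $U'(\xi)=(\xi-\sqrt{\xi^2-4})/2$ and $U(\xi)\le\log\xi$.

A scalar function $f$ with $f(0)=0$ acts on matrices through their singular values. We use the following standard facts.

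* This action has the same Lipschitz constant as $f$, in Frobenius norm [17].
* Suppose the singular values $y_i$ are positive and distinct, and $f$ is smooth near them. Then the derivative of the action is self-adjoint, with eigenvalues $f'(y_i)$ and $(f(y_i)\pm f(y_j))/(y_i\pm y_j)$ for $i<j$ [18].
* In singular value coordinates, Lebesgue measure is proportional to $\Delta(y)\,dy\,dO_1\,dO_2$. Here $\Delta(y)=\prod_{i<j}|y_i^2-y_j^2|$, and $dO_1,dO_2$ are Haar measures.

We also use Gaussian concentration, the Chevet–Gordon inequality, the bound $\mathbb E\|Z\|\le2$, and the convergence of the singular value distribution of $Z$ to $\mu_+$ [19].

If $\operatorname{rank}(X)>k$, the infimum in (4) is attained at the unique $a=a(X)$ with $\sum_iq(a\sigma_i(X))=k$. Let $N(X)$ be the result of applying $\sigma\mapsto1-\lambda(a\sigma)$ to $X$, and put
$$\ell_X(Y)=\|Y\|_*-\langle N(X),Y\rangle .$$
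The function $Y\mapsto a\|Y\|_*-\sum_i\operatorname{arsinh}(a\sigma_i(Y))$ is convex, with gradient $aN(X)$ at $X$ [20]. Hence
$$k\log\Phi(Y)\le k\log\Phi(X)+a(X)\big(\ell_X(Y)-\ell_X(X)\big). \tag{7}$$

**Definition 1.** A feasible $X$ is *stationary* for (SAMRM) if either $\operatorname{rank}(X)\le k$, or $\partial\|X\|_*-N(X)$ meets the range of $\mathcal A^*$.

The second condition says that $X$ minimizes $\ell_X$ on the feasible set. By (7), every local minimizer is stationary.

**Definition 2.** For $\theta\in[1/20,4/5]$, define the shrinkage function $\eta$ by
$$\eta=0\ \text{ on }[0,2],\qquad \eta\big(\sigma/\theta+2\lambda(\sigma)\big)=\sigma/\theta\quad(\sigma>0),$$
and put $g(\xi)=\xi-\eta(\xi)$.

Since $|\lambda'(\sigma)|\le\min(\sigma,0.385)$, this is well defined. At the point corresponding to $\sigma>0$ we have $1\le\eta'\le\min(3,1+C\sigma)$. Moreover, $0\le g\le2$ and $|\xi g'(\xi)|\le C$.

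### 2.2 Some useful results

The first lemma rests on an exact second moment. Formulas of this type occur in [21].

**Lemma 1.** Let $h\in\mathbb R^D$ be a unit vector, and let $A,B\in\mathbb R^{D\times D}$ with $h^\top A=0$. Suppose that $\langle Av_1,Bv_2\rangle$ is symmetric on $\{v:Bv\perp h\}$. Let $G$ have $j$ independent rows, each standard Gaussian in $h^\perp$. Then, for $\varrho>0$,
$$\mathbb E\left|\det\begin{pmatrix}B&-G^\top\\GA&0\end{pmatrix}\right|\le(j+2)!\,\varrho^{-j}\max_{|z|=\varrho}|\det(B+zA)|.$$

**Proof.** If $A$ and $B$ have a common null vector, the left side vanishes. Otherwise $B+\mathrm iA$ is invertible. Indeed, $(B+\mathrm iA)v=0$ gives $h^\top Bv=0$, and symmetry then gives $|Bv|^2+|Av|^2=0$. Replacing $B$ by $B+\varepsilon A$ preserves the hypotheses, so by continuity we may assume that $B$ is invertible.

The restriction $K$ of $AB^{-1}$ to $h^\perp$ is symmetric. The block determinant equals $\det B\det(GKG^\top)$, and
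$$\det(B+zA)=\det B\sum_ic_iz^i,$$
where the $c_i$ are the elementary symmetric polynomials in the eigenvalues of $K$. We claim that
$$\mathbb E\det(GKG^\top)^2=\tfrac16\,j!\,(j+2)!\,\big(3c_j^2-4c_{j-1}c_{j+1}+c_{j-2}c_{j+2}\big). \tag{8}$$

Diagonalize $K$ and apply the Cauchy–Binet formula. For column sets $I,I'$ of size $j$ with $|I\setminus I'|=m$, conditioning on the common columns gives
$$\mathbb E[\det(G_I)^2\det(G_{I'})^2]=(m!)^2\prod_{i=m+1}^ji(i+2)=\frac{j!\,(j+2)!}{(m+1)(m+2)}.$$
A monomial with $j-m$ squared eigenvalues and $2m$ simple ones arises from $\binom{2m}m$ such pairs. Its coefficient in the bracket in (8) is
$$3\binom{2m}m-4\binom{2m}{m-1}+\binom{2m}{m-2}=\binom{2m}m\frac6{(m+1)(m+2)}.$$
This proves (8). The Cauchy–Schwarz inequality and Cauchy's coefficient estimate give the lemma. $\square$

Next comes the Kac–Rice bound. Dots denote directional derivatives.

**Lemma 2.** Let $L,H$ be locally Lipschitz matrix-valued maps on an open neighbourhood of a Borel set $\Omega\subset\mathbb R^{n\times n}$, with $H\neq0$ and $\langle L,H\rangle=0$. Let $\Pi$ be the projection onto $H^\perp$. Suppose that, almost everywhere on $\Omega$, the form $\langle\Pi\dot H_1,\dot L_2\rangle$ is symmetric on the directions for which $\dot L\perp H$. Put
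$$w=\frac{\sqrt\alpha}{\|H\|_F},\qquad\mathcal D=\max_{|z|=1}|\det(DL+z\,\Pi\,DH)| .$$
Then the probability that $\mathcal A(H(V))=0$ and $\mathcal A^*\omega=L(V)$, for some $V\in\Omega$ and some unit vector $\omega$, is at most
$$n^C\int_\Omega\|H\|_F\,\mathcal D\,w^d\,\gamma(L+wH)\,dV. \tag{9}$$

**Proof.** View $\mathcal A$ as a $d\times n^2$ matrix and put $h=H/\|H\|_F$. The event is the image of the map
$$(V,\omega,G)\mapsto\mathcal A=\omega L^\top+G,\qquad G\in\omega^\perp\otimes h^\perp .$$
Its domain has dimension $n^2+(d-1)+(d-1)(n^2-1)=dn^2$.

Differentiate $\mathcal A^\top\omega=L$ and $\mathcal Ah=0$. The components of $\dot{\mathcal A}$ normal to $\omega^\perp\otimes h^\perp$ are then $\dot L-G^\top\dot\omega$ and $-G\dot h$. In local orthonormal frames, the Jacobian is therefore, up to sign, the determinant in Lemma 1 with $B=DL$, $A=\Pi\,DH/\|H\|_F$ and $j=d-1$. Here $G$ has variance $1/n$.

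The area formula for Lipschitz maps and Lemma 1, with $\varrho=\|H\|_F$, bound the probability by
$$|\mathbb S^{d-1}|\Big(\frac n{2\pi}\Big)^{(d-1)/2}\frac{(d+1)!}{n^{d-1}}\int_\Omega\gamma(L)\,\|H\|_F^{1-d}\,\mathcal D\,dV.$$
By Stirling's formula, the prefactor is at most $n^C(\alpha/e)^{d/2}$. Finally, $L\perp H$ gives $e^{-d/2}\gamma(L)=\gamma(L+wH)$. $\square$

**Lemma 3.** There is a sequence $\zeta_n\to0$ such that the following hold with probability at least $1-e^{-d/3}$.

1. Every feasible $X\neq X_0$, and every nonzero matrix in $\ker\mathcal A$, has rank greater than $\alpha/2$.
2. For every unit vector $\omega$, the matrix $L=\mathcal A^*\omega$ satisfies
$$\Big(\sum_{i\le p}\sigma_i(L)^2\Big)^{1/2}\le2\sqrt p+2\sqrt\alpha\quad(1\le p\le n),\qquad W_1(\mu_L,\mu_+)\le\zeta_n. \tag{10}$$

Here $\mu_L$ is the empirical singular value distribution of $L$, and $W_1$ is the Wasserstein distance.

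**Proof.** Matrices of rank $p\le\alpha/2$ form a set of dimension $p(2n-p)<d$. Annihilating a given nonzero matrix imposes $d$ linear conditions on $\mathcal A$. A dimension count shows that (1) holds almost surely.

For each $p$, consider the supremum over $\omega$ of the first quantity in (10). By the Chevet–Gordon inequality, its mean is at most $2\sqrt p+\sqrt\alpha$. It exceeds its mean by $\sqrt\alpha$ with probability at most $e^{-d/2}$.

For fixed $\omega$, the quantity $W_1(\mu_L,\mu_+)$ has mean $o(1)$ and is $n^{-1/2}$-Lipschitz in $L$. It exceeds its mean by $\varepsilon$ with probability at most $e^{-n^2\varepsilon^2/2}$. Take an $\varepsilon$-net of at most $(3/\varepsilon)^d$ unit vectors. By the first bound with $p=n$, passing to the net costs at most $4\varepsilon$. Since $d=o(n^2)$, we may let $\varepsilon\to0$ slowly. $\square$

The last two lemmas determine the constant $3$ in (6). The limiting measure in the first is that of the spiked model [22].

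**Lemma 4.** Fix $M>0$, and let $S=\sum_{i\le r}s_iu_iv_i^\top$ with all $s_i>0$. Uniformly in $\theta$, in $S$, and in the indices with $s_i\le M$,
$$\tfrac12\theta s_i\,\mathbb E\big[u_i^\top g(S+Z)v_i\big]\le1.1125+o(1).$$

**Proof.** Extend $g$ to an odd function, and write $\hat Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Then $u_i^\top g(S+Z)v_i=\int g\,d\nu$, where $\nu$ is the spectral measure of $\hat S+\hat Z$ at $(u_i,v_i)/\sqrt2$.

Fix $z$ with $\operatorname{Im}z>0$, and let $m=\int(z-x)^{-1}d\mu(x)$. Let $R$ be the compression of $(z-\hat Z)^{-1}$ to the range of $\hat S$, which has dimension $2r=o(n)$. Orthogonal invariance, concentration and a net give $\|R-mI\|\to0$ in probability.

The compression of $(z-\hat S-\hat Z)^{-1}$ is $(R^{-1}-\hat S)^{-1}$. Both this matrix and $(m^{-1}-\hat S)^{-1}$ have norm at most $1/\operatorname{Im}z$, so their difference tends to zero uniformly in $S$. Thus $\nu$ approaches the measure $\nu_s$ with Stieltjes transform $(m^{-1}-s)^{-1}$, where $s=s_i$. By compactness of the ranges of $s$ and $\theta$, it suffices to bound $\frac12\theta s\int g\,d\nu_s$.

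The measure $\nu_s$ has mean $s$. It is supported on $[-2,2]$, apart from an atom of mass $1-s^{-2}$ at $s+1/s$ when $s>1$. For $s\le1$ the required quantity is $\theta s^2/2\le0.4$.

For $s>1$, define $\sigma$ by $s+1/s=\sigma/\theta+2\lambda(\sigma)$, and abbreviate $q=q(\sigma)$, $\lambda=\lambda(\sigma)$. The quantity is
$$\tfrac\theta2\big(s^2-(s-1/s)\sigma/\theta\big)=q+\tfrac\theta2(2\lambda-1/s)^2. \tag{11}$$
Put $\beta=\sqrt{1.6/\theta}\ge\sqrt2$. We claim that $(2-\beta)\lambda\le1/s\le\lambda$.

The function $x+1/x$ decreases on $(0,1]$, and $\lambda(s+1/s)=q/\theta+2\lambda^2$. So the upper bound is equivalent to $q/\theta\ge q^2$, which holds. The lower bound is trivial if $\beta\ge2$, and otherwise it is equivalent to
$$q/\theta+\beta(1-q^2)\le1/(2-\beta).$$
The left side is at most $\beta+\beta^3/10.24$. It is therefore enough that
$$\frac{(\beta-1)^2}{(2-\beta)\beta^3}\ge\frac1{10.24}.$$
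The fraction on the left increases on $[\sqrt2,2)$ and exceeds $0.1$ at $\sqrt2$. This proves the claim. Hence (11) is at most $q+0.8(1-q^2)\le1.1125$. $\square$

**Lemma 5.** Let $\theta=7/9$, $0<t\le1.001$, $0<w<1$ and $\sigma>0$. Put
$$y=\big(\sigma/\theta+2\lambda(\sigma)\big)/t,\qquad y'=\big(w\sigma/\theta+2\lambda(\sigma)\big)/t.$$
Then $U(y)-U(y')\le1.32\,q(\sigma)\log(1/w)$.

**Proof.** Let $q=q(\sigma)$ and $Q=q+\frac{14}9(1-q^2)$. Then $y'/y=1-(1-w)q/Q\ge w^{q/Q}$. It suffices to find $\beta\le1.32Q$ such that $f(\xi)=\beta\log\xi-U(\xi)$ satisfies $f(y')\le f(y)$.

The function $\xi U'(\xi)$ increases to $2$ on $(0,2]$ and then decreases to $1$. So $\beta=2$ always gives $f(y')\le f(y)$. This choice is allowed for $q\le2/3$, where $Q\ge1.53$.

For $1<\beta<2$, the maximum of $f$ on $(0,2]$ is $\frac\beta2\log(2\beta)-\frac{\beta-1}2$. On $[2,\infty)$, the function $f$ first decreases and then increases, and $f(y)\ge(\beta-1)\log y$. Hence $f(y')\le f(y)$ whenever
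$$y\ge y_\beta:=\exp\Big(\frac{\beta\log(2\beta)}{2(\beta-1)}-\frac12\Big).$$
For $q\ge2/3$, the quantity $Q$ decreases and $ty=9Q/(7\sqrt{1-q^2})$ increases. Evaluating at the endpoints gives the following table, which covers the remaining cases.

| range of $q$ | $\beta\le1.32Q$ | lower bound on $y$ | upper bound on $y_\beta$ |
|---|---|---|---|
| $[2/3,\,0.82]$ | 1.75 | 2.63 | 2.62 |
| $[0.82,\,0.9]$ | 1.57 | 2.98 | 2.94 |
| $[0.9,\,0.95]$ | 1.45 | 3.52 | 3.38 |
| $[0.95,\,1)$ | 1.32 | 4.53 | 4.50 |

$\square$

## 3 The equivalence between the problems (SAMRM) and (AMRM)

**Theorem 1.** Assume (6). With probability at least $1-e^{-cd}$, the matrix $X_0$ is the unique solution of (AMRM) and the only stationary point of (SAMRM). In particular, it is the only local minimizer of (SAMRM).

We first parametrize the possible stationary points. Fix $\theta$ as in Definition 2. For a matrix $V$ of rank greater than $k$, there is a unique $t=t(V)>0$ such that
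$$X=\theta\,\eta(tV)\quad\text{satisfies}\quad\sum_iq(\sigma_i(X))=k. \tag{12}$$
Put $\Lambda=g(tV)/2$. When $\langle\Lambda,X_0\rangle>0$, define
$$S=\frac{kX_0}{\langle\Lambda,X_0\rangle},\qquad L=\frac{2\Lambda}t,\qquad\tilde X=\frac X{\theta t},\qquad\tilde S=\frac S{\theta t},\qquad H=\tilde X-\tilde S .$$
These maps are locally Lipschitz, and
$$V=L+\tilde X,\qquad\langle\Lambda,X\rangle=\langle\Lambda,S\rangle=k,\qquad\langle L,H\rangle=0. \tag{13}$$
Also $H\ne0$, because $\operatorname{rank}(X)>k>r$.

Put $\tau=\|X-S\|_F/\sqrt\alpha$, so that $w=\theta t/\tau$ in Lemma 2. We call a quantity *polynomial* if it is at most $T^C$, where $T=n\kappa(1+\tau)$.

Let $\Omega_\theta$ be the set of $V$ for which $\langle\Lambda,X_0\rangle>0$, $\operatorname{rank}(X)>\alpha/2$, and $L$ satisfies (10). Denote the corresponding singular values of $V,X,\tilde X,L$ by $y_i,\sigma_i,x_i,l_i$. They are ordered so that $y_i=x_i+l_i$ decreases.

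For almost every $V$, the numbers $ty_i$ are positive, distinct and different from $2$. For the last assertion, note that substituting $t=2/y_i$ in (12) gives an equation whose left side is strictly increasing in $y_1$. All the maps above are smooth near such a $V$.

Two lemmas are needed before the proof of the theorem.

**Lemma 6.** The following hold on $\Omega_\theta$.

1. We have $1/5\le t\le1+o(1)$ and $\tau\ge0.07$.
2. Let $s_i=\sigma_i(S)$ and $I\subset\{1,\dots,r\}$. If $s_i\ge M>0$ for all $i\le r$ outside $I$, then
$$k\le\sum_{i\in I}s_iu_i^\top\Lambda v_i+(r-|I|)+\alpha(\tau+\tau^2)/M. \tag{14}$$
3. The norms of $V$ and $\tilde S$, and of the derivatives of $t$ and $\tilde S$, are polynomial.

**Proof.** By (10), $2/t\ge\|L\|\ge2-o(1)$. For $p=\lceil\alpha/2\rceil$, the numbers $\sigma_1,\dots,\sigma_p$ are positive and
$$\sum_{i\le p}\lambda(\sigma_i)^2\ge p-k\ge p/4. \tag{15}$$
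Hence (10) gives $p/t^2\le24p$, and $t\ge1/5$.

Let $E=X-S$. The matrices $\Lambda$, $X^\top\Lambda$ and $\Lambda X^\top$ have norm at most one. Therefore
$$s_iu_i^\top\Lambda v_i=v_i^\top(X-E)^\top\Lambda v_i\le1+|Ev_i|\,|\Lambda v_i|,$$
$$s_i|\Lambda v_i|=|\Lambda(X-E)^\top u_i|\le1+|E^\top u_i|.$$
Summing the first inequality gives $\alpha/24\le\sqrt r\,\|E\|_F\le\alpha\tau/\sqrt3$, so $\tau\ge0.07$. Using both inequalities for $i\notin I$ gives (14).

Inequality (14) is false for $I=\emptyset$ and $M=25(\tau+\tau^2)$. Thus $s_1\le25\kappa(\tau+\tau^2)$, which bounds $\tilde S$ and $V$. By (15), some positive $\sigma_i$ has $\lambda(\sigma_i)\ge1/2$. So the $t$-derivative of the sum in (12) is at least $c$, and implicit differentiation bounds $Dt$. Finally, $\dot S=-S\langle\dot\Lambda,S\rangle/k$, which bounds $D\tilde S$. $\square$

The next lemma shows that nonconvexity costs only a subexponential factor in (9). Its key estimate (16) is a stability condition of de Almeida–Thouless type [23]. It holds because $\eta$ lies below the optimal shrinker $\sqrt{\xi^2-4}$ of [24].

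**Lemma 7.** Almost everywhere on $\Omega_\theta$, the symmetry hypothesis of Lemma 2 holds and $\mathcal D\le T^Ce^{o(d)}$. The bound is uniform in $\theta$ and $V$.

**Proof.** *Symmetry.* Write $\dot S=\varsigma S$ with a scalar $\varsigma$. Then
$$\Pi\dot H=\frac{\Pi(\dot X-\varsigma X)}{\theta t},\qquad\dot L=\frac2t\Big(\dot\Lambda-\frac{\dot t}t\Lambda\Big).$$
If $\dot L\perp H$, differentiating (13) gives $\langle\Lambda,\dot X\rangle=k\varsigma$ and $\langle\dot\Lambda,X\rangle=-k\varsigma$. For two such directions,
$$\tfrac12\theta t^2\langle\Pi\dot H_1,\dot L_2\rangle=\langle\dot X_1,\dot\Lambda_2\rangle+k\varsigma_1\varsigma_2 .$$
Let $W=tV$ and $J=D\eta(W)$. Since $\dot X=\theta J\dot W$ and $\dot\Lambda=(I-J)\dot W/2$, the right side is symmetric.

*A trace estimate.* We show that
$$\operatorname{tr}(J^2-J)\le o(d). \tag{16}$$
The eigenvalues of $J$ are $\eta'(ty_i)$ and $J_{ij}^\pm=(x_i\pm x_j)/(y_i\pm y_j)$ for $i<j$. They lie in $[0,3]$, and $J^+_{ij}\le1$.

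Fix a small $\delta>0$. Call $i$ *large* if $\sigma_i>\delta$, and *small* if $0<\sigma_i\le\delta$. By (12), at most $2k/\delta=o(n)$ indices are large. A small index has $l_i\ge2-2\delta^2$. By (10), at most $C\delta^3n$ indices satisfy this inequality. So at most $C\delta^3n$ of the $\sigma_i$ are positive, and the eigenvalues $\eta'(ty_i)$ contribute at most $C\delta^3n$ to (16).

If $i$ is small and $j>i$, then $J^-_{ij}\le1+C\sigma_i$. Moreover, $J^-_{ij}>1$ requires $l_j>l_i$. These pairs contribute at most $C\delta^3n\sum_{i\text{ small}}\sigma_i\le C\delta^3d$.

Now let $i$ be large. The indices $j$ with $\sigma_j>0$ contribute at most $C\delta^3n$. Each remaining $j$ contributes $\varphi(l_j)+\varphi(-l_j)$, where
$$\varphi(\xi)=\frac{x_i^2}{(y_i-\xi)^2}-\frac{x_i}{y_i-\xi}.$$
Since $y_i-2/t\ge x_i/3$ and $t\le1+o(1)$, on $|\xi|\le\max(2,2/t)$ the function $\varphi$ is bounded by $C$ and is $C/\delta$-Lipschitz. By (10), the total for this $i$ is at most $2n\int\varphi\,d\mu+C\delta^3n+o(n)$. Furthermore,
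$$\int\varphi\,d\mu=x_iU'(y_i)\Big(\frac{x_i}{\sqrt{y_i^2-4}}-1\Big)\le0,$$
because
$$y_i^2-x_i^2=\frac4{t^2}\Big(\frac{q(\sigma_i)}\theta+\lambda(\sigma_i)^2\Big)\ge\frac{4+q(\delta)}{t^2}\ge4 .$$
Altogether, $\operatorname{tr}(J^2-J)\le C\delta^2d+o(d)$. As $\delta$ is arbitrary, (16) follows.

*The determinant.* The matrix $DL+z\Pi\,DH$ differs from $I-J+zJ$ by a matrix of rank at most three and of polynomial norm. The three terms come from $Dt$, $D\tilde S$ and $\Pi$.

Expand the determinant in an eigenbasis of $J$. Up to a polynomial factor, it is bounded by a product of the numbers $|1-\xi+z\xi|$ over all but at most three eigenvalues $\xi$ of $J$. For $|z|=1$,
$$|1-\xi+z\xi|^2=1+2(1-\operatorname{Re}z)(\xi^2-\xi).$$
Since $\xi^2-\xi\ge-1/4$, the product is at most
$$\exp\Big\{(1-\operatorname{Re}z)\big(\operatorname{tr}(J^2-J)+3/4\big)\Big\}\le e^{o(d)}.\qquad\square$$

**Proof of Theorem 1.** On the event of Lemma 3, $X_0$ is the unique solution of (AMRM). Suppose that this event occurs and that $\hat X\ne X_0$ is stationary.

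Put $X=a(\hat X)\hat X$ and $S=a(\hat X)X_0$. Choose $\Lambda\in\partial\|\hat X\|_*-N(\hat X)$ in the range of $\mathcal A^*$. Write $\Lambda=\frac t2\mathcal A^*\omega$, with $t>0$ and $|\omega|=1$.

The matrices $X$ and $\Lambda$ have a common singular value decomposition. The singular value of $\Lambda$ is $\lambda(\sigma_i(X))$ when $\sigma_i(X)>0$, and is at most one otherwise. Also $\mathcal A(X-S)=0$, so $\langle\Lambda,S\rangle=\langle\Lambda,X\rangle=k$. Consequently, for every $\theta$, the matrix
$$V=(X/\theta+2\Lambda)/t$$
lies in $\Omega_\theta$ and reproduces these $t,X,\Lambda,S$. It satisfies $\mathcal A(H)=0$ and $\mathcal A^*\omega=L$.

We choose $\theta$ according to the error $\tau$.

* If $\tau/t\le4/5$, take the point nearest to $\tau/t$ in a grid of $[1/20,4/5]$ with mesh $n^{-2}$. By Lemma 6, $|w-1|\le20n^{-2}$.
* If $\tau/t>4/5$, take $\theta=7/9$. Then $w<35/36$.

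By Lemmas 2, 6 and 7, it suffices to show that
$$\int T^Cw^d\,\gamma(L+wH)\,dV\le e^{-cd} \tag{17}$$
over each of these $O(n^2)$ subsets of the sets $\Omega_\theta$.

**Case 1: $|w-1|\le20n^{-2}$.** Here $\tau\le1$ and $w^d\gamma(L+wH)\le C\gamma(V-\tilde S)$. The matrix $\tilde S$ is a multiple of $X_0$ of polynomial norm. Divide the domain into polynomially many cells, on each of which $\tilde S$ is within Frobenius distance $n^{-3}$ of a fixed positive multiple $S_0$ of $X_0$.

Since $\|V-\tilde S\|_F\le C\sqrt n$, we have $\gamma(V-\tilde S)\le2\gamma(V-S_0)$ on the cell. It remains to prove that $V=S_0+Z$ lies in the cell with probability at most $e^{-cd}$. The constants $M$ and $\delta$ are chosen below.

Suppose first that $t(V)\le1-\delta$. Then more than $\alpha/2$ singular values of $V$ exceed $2/t\ge2+2\delta$. By Weyl's inequality, at least $p=\lceil\alpha/6\rceil$ singular values of $Z$ exceed $2+2\delta$. The function $(\sum_{i\le p}\sigma_i(Z)^2)^{1/2}$ is $1$-Lipschitz and has mean at most $2\sqrt p$. So this event has probability at most $e^{-2np\delta^2}\le e^{-\delta^2d/3}$.

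Otherwise $|t(V)-1|\le\delta$. Let $I=\{i\le r:\sigma_i(S_0)\le M\}$ and
$$f(Z)=\frac\theta2\sum_{i\in I}\sigma_i(S_0)\,u_i^\top g(S_0+Z)v_i .$$
We have $\|g(tV)-g(V)\|\le C\delta$, and $s_i\ge cM$ for $i\le r$ outside $I$. Thus (14) gives
$$f(Z)\ge k-(r-|I|)-C\alpha(M^{-1}+M\delta)-o(1).$$
Lemma 4 gives $\mathbb Ef\le1.1125|I|+o(\alpha)$, while $k-1.1125r\ge\alpha/240$. Choosing first $M$ large and then $\delta$ small, we obtain $f(Z)-\mathbb Ef\ge\alpha/500$. The function $f$ is $CM\sqrt r$-Lipschitz, so this event has probability at most $e^{-cn\alpha^2/r}\le e^{-cd}$.

**Case 2: $\theta=7/9$ and $w<35/36$.** We have
$$L+wH=V-(1-w)\eta(tV)/t-w\tilde S.$$
On a dyadic range of $w$, the quantity $T$ is comparable to $n\kappa/w$. Divide each such range into polynomially many cells on which $t$, $w$ and $w\tilde S$ are almost constant. By Lemma 6, this can be done so that replacing them by constants changes the integrand by a bounded factor and changes the sum in (12) by at most $1/n$.

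Fix a cell, with constant values $t,w,S_0$. Put
$$\sigma_i=\theta\eta(ty_i),\qquad y_i'=y_i-(1-w)\eta(ty_i)/t .$$
Let $F(m)$ be the average of $\gamma(O_1\operatorname{Diag}(m)O_2^\top-S_0)$ over orthogonal $O_1,O_2$. Normalize it so that $\Delta F$ is the density of the ordered singular values of $S_0+Z$. We must bound
$$\mathcal I=\int\Delta(y)F(y')\,dy$$
over the vectors $y$ that occur in the cell.

The function $e^{n|m|^2/2}F(m)$ is symmetric, and it is even and convex in each coordinate. It is therefore nondecreasing in each $m_i\ge0$.

Fix a new small constant $\delta>0$. By (10) and (12), only $O_\delta(\alpha)$ of the $y_i$ exceed $2+\delta/2$. Also, the empirical law of the numbers $\min(y_i,3)$ is within $o(1)$ of $\mu_+$ in $W_1$.

Fix the values $y_1,\dots,y_p$ that exceed $2+\delta$, and put $m_i^0=\max(y_i',2+\delta)$ for $i\le p$. Let $\pi(i)$ be the position of $m_i^0$ in increasing order, with ties broken arbitrarily. Let $m_i$ range over
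$$\big[m_i^0+(2\pi(i)-1)\varepsilon,\ m_i^0+2\pi(i)\varepsilon\big]\qquad(i\le p),$$
where $1/\varepsilon$ is a sufficiently large polynomial. These numbers are $\varepsilon$-separated from each other and from $2+\delta$. For $j>p$, set $m_j=m_j^0=y_j$. Monotonicity gives
$$F(y')\le2F(m)\exp\Big(\frac n2\sum_i\big((m_i^0)^2-(y_i')^2\big)\Big). \tag{18}$$

Next we compare $\Delta(y)$ with $\Delta(m)$. Pairs of indices greater than $p$ cancel. Each other pair with $y_i,y_j>2+\delta/2$ costs a polynomial factor, and there are $O_\delta(\alpha^2)$ such pairs. For the remaining pairs, note that for $i\le p$ the function
$$\xi\mapsto\log\frac{y_i^2-\xi^2}{(m_i^0)^2-\xi^2}$$
is nonnegative and $C/\delta$-Lipschitz on $[0,2+\delta/2]$. Its $\mu_+$-integral is $2U(y_i)-2U(m_i^0)$. Hence
$$\log\frac{\Delta(y)}{\Delta(m)}\le2n\sum_{i\le p}\big(U(y_i)-U(m_i^0)\big)+o(d)+O_\delta(\alpha^2\log T). \tag{19}$$

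On $[0,2+\delta]$ we have $\xi\le2(1+C\sqrt\delta)U'(\xi)$. So the main terms in the exponents of (18) and (19) add up to at most
$$2n(1+C\sqrt\delta)\sum_i\big(U(y_i)-U(y_i')\big)\le(1+C\sqrt\delta)\big(0.99+o(1)\big)\,d\log(1/w).$$
Here we used Lemma 5, equation (12), and $2n\cdot1.32k=0.99d$.

Now average over $m_1,\dots,m_p$ and integrate over $y_{p+1},\dots,y_n$. Since $\Delta F$ is a probability density, the factor $\Delta(m)F(m)$ contributes at most $\varepsilon^{-p}$. Integrating over $y_1,\dots,y_p$ and summing over $p$ costs a further $T^{O_\delta(\alpha)}$.

By (6) and $w<35/36$, we have $\alpha^2\log T=o(d)\log(1/w)$. For small enough $\delta$, we conclude that
$$w^d\,\mathcal I\le w^{d/200}.$$
Summing over the cells and the dyadic ranges proves (17). $\square$

## 4 Algorithm for solving the problem (SAMRM)

Inequality (7) leads to the following DC algorithm [25]. As in [1], each step minimizes the nuclear norm minus a linear term. The difference is that $a$ is recomputed from the current iterate.

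**Algorithm 1** (scale-free DC algorithm)

> **Input:** $\mathcal A$ and $b$.
>
> **Initialize:** choose any feasible $X^0$, and set $j=0$.
>
> **While** $\operatorname{rank}(X^j)>k$:
> 1. Solve $\sum_iq(a\sigma_i(X^j))=k$ for $a$, and form $N^j=N(X^j)$.
> 2. Choose $X^{j+1}\in\arg\min\{\|X\|_*-\langle N^j,X\rangle:\mathcal A(X)=b\}$.
> 3. Increase $j$ by one.

The convex subproblem has a solution because $\|N^j\|<1$.

**Theorem 2.** Assume (6). With probability at least $1-e^{-cd}$, every run of Algorithm 1, from every feasible starting point, either stops at $X_0$ or converges to $X_0$.

**Proof.** Work on the events of Lemma 3 and Theorem 1. If the algorithm stops, Lemma 3 shows that it stops at $X_0$. Otherwise $\Phi(X^j)$ is nonincreasing, by (7).

On the open set of matrices of rank greater than $k$, the maps $a$, $N$ and $\Phi$ are continuous, and $\Phi>0$. If the iterates were unbounded, a subsequence of $X^j/\|X^j\|_F$ would converge to a nonzero element of $\ker\mathcal A$. That element has rank greater than $k$. Homogeneity would give $\Phi(X^j)\to\infty$ along the subsequence, which is impossible. So the iterates are bounded.

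Suppose that a subsequence converges to $\bar X\ne X_0$. Then $\operatorname{rank}(\bar X)>k$, so $\log\Phi(X^j)$ decreases to a finite limit. By Theorem 1, $\bar X$ is not stationary. Hence some feasible $Y$ satisfies $\ell_{\bar X}(Y)=\ell_{\bar X}(\bar X)-2\varepsilon$ with $\varepsilon>0$. Along the subsequence, eventually
$$\ell_{X^j}(X^{j+1})\le\ell_{X^j}(Y)\le\ell_{X^j}(X^j)-\varepsilon .$$
By (7), $k\log\Phi(X^j)$ then decreases by at least $a(\bar X)\varepsilon/2$ infinitely often. This contradicts the finite limit, so $X^j\to X_0$. $\square$

## 5 Conclusions

Minimizing over the scale parameter of a concave surrogate gives a relaxation of (AMRM) whose only stationary point is the unknown matrix. This holds with $3nr$ Gaussian measurements, half the number required by the nuclear norm, and the DC algorithm then needs no initialization or tuning.

We do not claim that the constant $3$ is optimal. The counting bound is $2$, and the best constant compatible with the absence of spurious stationary points remains open. The proof uses the shape of $\operatorname{arsinh}$ and does not cover the penalty (3) itself. It also gives no convergence rate, and does not treat noise or matrix completion.
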